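# GQMS: Graded Quick Mean Shift and the Local Minimax Rate of Modal Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean shift and its grid-based accelerations aim to partition data into the basins of attraction of the modes of a density. We determine how accurately this partition can be learned from $M$ samples in any fixed dimension $d\ge2$, for $\beta$-Hölder densities ($\beta\ge3$) near a smooth reference density. The error is measured on a compact set where the density is positive. We assume that flow lines from this set end at nondegenerate modes, or at nondegenerate saddles with one ascending direction whose two branches lead to nondegenerate modes. Let $\kappa$ be the smallest ratio, over these saddles, of the ascending curvature to the weakest descending curvature. If a saddle attaining $\kappa$ separates two clusters inside the set, the local minimax misclassification rate is

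$$M^{-\min\left\{\frac{\beta-1}{2\beta+d-1},\ \frac{\beta-1+\kappa}{2\beta+d}\right\}},$$

up to a logarithmic factor when the two exponents coincide. The clusters can therefore be learned faster than the modes or the density gradient. We attain the rate in $O(M\log^2M)$ operations with a grid algorithm, graded quick mean shift (GQMS), which needs $\beta$ but not $\kappa$. The guarantee extends to data with many independent Gaussian noise features, given an accurate linear embedding.

## Introduction

Mode-seeking algorithms define a cluster as the set of points that climb to the same peak of the density. Mean Shift (MS) (Cheng 1995) performs this ascent on a kernel density estimate, at quadratic cost per iteration. MeanShift++ (MS++) (Jang and Jiang 2021) makes the cost linear by storing counts and sums in grid cells. UEQMS (Kumar, Das, and Mallipeddi 2023) removes duplicate computations from MS++ and handles high-dimensional data by first embedding them in the plane. Its authors study whether the iteration stops at a local optimum, and Jang and Jiang bound the error of the grid density estimate. Neither result says whether the clusters returned are the right ones, or how accurate any method could be.

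The population target of these methods is the modal clustering, formalized by Chacón (2015). Arias-Castro, Mason, and Pelletier (2016) proved that MS consistently estimates gradient flow lines. Chen, Genovese, and Wasserman (2017) bounded the clustering error by the uniform error of the estimated gradient, which gives $(\log M/M)^{2/(d+6)}$ with a second-order kernel. Casa, Chacón, and Menardi (2020) derived the asymptotic risk in one dimension. Zhang and Chen (2026) analyze a density-peak variant. To our knowledge, the optimal rate was not known in any dimension $d\ge2$.

The natural guess is $M^{-(\beta-1)/(2\beta+d)}$, the optimal rate for the gradient (Stone 1980) and for the mode (Tsybakov 1990). We show that clustering is strictly easier. Two effects compete:

i) Away from critical points, a flow line crosses many cells and their errors average out. This removes one dimension from the problem. The effect is known for integral curves followed for a bounded time (Koltchinskii, Sakhanenko, and Cai 2007; Qiao and Polonik 2016).

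ii) Cluster boundaries consist of flow lines that run for infinite time into a saddle, where the flow stalls and nothing is averaged. The error made there spreads over the whole boundary, damped by a power that depends on the Hessian at the saddle.

Their competition produces a phase transition. GQMS attains the optimum in both phases by using fine cells where the flow is fast and coarse cells where it is slow.

**Illustrative Example.** Take the equal mixture of $N(\pm\Delta e_1,I)$ in the plane, with $\Delta>1$, and let $\beta=3$. The Hessian at the saddle is proportional to $\mathrm{diag}(\Delta^2-1,-1)$, so $\kappa=\Delta^2-1$. The gradient rate is $M^{-1/4}$ for every $\Delta$. For densities near this mixture, the optimal clustering rate is

$$M^{-2/7}\ \text{ if }\Delta^2>9/7,\qquad M^{-(1+\Delta^2)/8}\ \text{ if }1<\Delta^2<9/7.$$

The main contributions of this paper, all under Assumption (A) below, are as follows:

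- We prove a lower bound for every estimator of the modal clustering (Theorem 1).
- We propose GQMS and prove an upper bound for it in nearly linear time (Theorem 2). The two bounds determine the local minimax rate (Corollary 1).
- We extend the upper bound to high-dimensional data after a linear embedding (Theorem 3).

All proofs are in the supplementary section at the end.

## Background and Notations

### Modal Clustering

Let $X_1,\dots,X_M$ be independent samples from a density $p$ on $\mathbb R^d$. Let $\Phi_t$ be the flow of $\dot x=\nabla p(x)$, and put $\Phi=\Phi_1$. The label $\ell_p(x)$ is the mode to which $\Phi_tx$ converges. For a compact set $K$, the loss of a labeling $\hat\ell$ is

$$L(\hat\ell,\ell_p)=\min_\pi\ \mathrm{vol}\{x\in K:\pi(\hat\ell(x))\ne\ell_p(x)\},$$

where $\pi$ ranges over permutations of the labels. This is a pseudometric. In our setting it is comparable to the probability that a new sample falls in $K$ and is misclassified.

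### Assumptions

A *simple saddle* is a nondegenerate critical point whose Hessian has exactly one positive eigenvalue $\mu$. Let $-\nu$ be its negative eigenvalue closest to zero. We call $\mu/\nu$ the *ratio* of the saddle. Two flow lines, the *branches*, ascend from it. The saddle is *separating* if they end at different modes.

Fix a density $p_0$ with bounded derivatives of all orders, and a compact set $K$ on which $p_0>0$. Let $\Omega$ be a closed ball about the origin whose interior contains $\{p_0\ge\min_Kp_0\}$.

**Assumption (A).** Every flow line of $p_0$ starting in $K$ converges to a nondegenerate mode or to a simple saddle. At least one such saddle occurs, and both branches of each converge to nondegenerate modes.

For a Morse–Smale density whose cluster boundaries meet $K$, this only asks $K$ to avoid the points that flow into critical points with two or more ascending directions. Those points form a set of codimension at least two. In the plane they are just the local minima.

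Fix $d\ge2$, $\beta\ge3$ and $R>0$. The $C^\beta$ norm bounds all derivatives up to order $\lfloor\beta\rfloor$ and, for non-integer $\beta$, the $(\beta-\lfloor\beta\rfloor)$-Hölder constant of the top ones. Define

$$\mathcal P(\eta)=\{\text{densities }p:\ \|p-p_0\|_{C^\beta(\mathbb R^d)}\le R,\ \|p-p_0\|_{C^2(\Omega)}\le\eta\}.$$

For small $\eta$, the modes and saddles in (A) persist for every $p\in\mathcal P(\eta)$. Let $\kappa(p)$ be the smallest ratio of these saddles, and put $\kappa=\kappa(p_0)$. Then $|\kappa(p)-\kappa|\le C\eta$.

Constants $c,C$, and those implicit in $\asymp$, depend only on $p_0,K,\Omega,R,\beta,d$. Throughout, $M$ is large. We write

$$\alpha=\frac{\beta-1}{2\beta+d-1},\qquad H=M^{-\frac1{2\beta+d}},\qquad h(r)=(Mr)^{-\frac1{2\beta+d-1}},\qquad h_*=h(1).$$

Note that $h(H)=H$ and $h(r)^{\beta-1}=(Mr)^{-\alpha}$. The rate function is

$$\varepsilon_M(\kappa)=M^{-\alpha}\sum_{0\le j\le\log(1/H)}e^{(\alpha-\kappa)j}.\tag{1}$$

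For fixed $\kappa$, it has order $M^{-\alpha}$ if $\kappa>\alpha$, order $M^{-\alpha}\log M$ if $\kappa=\alpha$, and order $H^{\beta-1+\kappa}$ if $\kappa<\alpha$.

### MeanShift++

MS++ divides space into cubes of side $h$. It moves a point to the mean of the data in the $3^d$ cells around it, computed from hash tables of cell counts and cell sums. The implemented algorithm also moves the data. Kumar, Das, and Mallipeddi (2023) analyze the iteration with the data held fixed, and we use that form too.

## Theoretical Analysis

We first describe the flow near a saddle of $p\in\mathcal P(\eta_0)$, for a small constant $\eta_0$. Center orthonormal coordinates $x=(a,b)\in\mathbb R^{d-1}\times\mathbb R$ at the saddle. Choose them so that the Hessian is $\mathrm{diag}(-\Lambda,\mu)$ and $\Lambda e_1=\nu e_1$. Let $Q=\{|a|\le\rho,\ |b|\le\rho\}$, and let $T(x)\in[0,\infty]$ be the exit time from $Q$.

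**Lemma 1.** *For a sufficiently small constant $\rho$, the following hold.*

1. *Orbits leave $Q$ only through $|b|=\rho$, and $\int_0^{T(x)}|\Phi_tx|\,dt\le C\rho$.*
2. *For each $|a|\le\rho$, exactly one point $y(a)=(a,g(a))$ never leaves $Q$. For $x=(a,b)\in Q$ and $t\le T(x)$,*
$$|b-g(a)|\le Ce^{-\mu T(x)},\qquad|\Phi_tx|\ge|\Phi_ty(a)|/4.$$
3. *For $0<\theta<1$ and $t\ge0$, $\int_{|a|\le\rho}|\Phi_ty(a)|^{-\theta}\,da\le C_\theta e^{\theta\nu t}$.*

Around each mode in (A), fix a small closed ball, its *trap*, on which $\nabla^2p_0$ is negative definite. The *half-trap* is the concentric ball of half the radius.

**Lemma 2.** *Finitely many modes and saddles occur in (A). There are constants $\eta_0,\rho'>0$ and an integer $t_0$ such that the following hold for all $p\in\mathcal P(\eta_0)$.*

1. *Traps and half-traps are forward invariant. On each trap, $\Phi$ is a uniform contraction into a smaller concentric ball.*
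2. *Each orbit from a fixed neighborhood of $K$ lies, at some integer time at most $t_0$, in a half-trap or within $\rho'$ of one of the saddles. It stays at distance at least $c$ from $\partial\Omega$.*
3. *An orbit that starts within $\rho'$ of a saddle and leaves $Q$ at time $T$ lies, at time $T+t_0$, in the half-trap of the corresponding branch.*

The next lemma converts errors in the unit-time map into a clustering error. It allows larger errors where the flow is slow.

**Lemma 3.** *Let $p\in\mathcal P(\eta_0)$, $\theta,h\in(0,1)$, $A\ge0$ and $\gamma\ge1/M$. Put*
$$\delta(y)=\gamma+A(|\nabla p(y)|+h)^{-\theta}.$$
*Let $\mathcal E$ be an event and $F$ a random map, and attach to each $x\in K$ a random sequence $z_0,z_1,\dots$. Suppose that:*

- *on $\mathcal E$, $\|F-\Phi\|_{C^1(\Omega)}\le(\log M)^{-3}$, and $|z_{k+1}-F(z_k)|\le1/M$ whenever $z_k\in\Omega$;*
- *$\mathbb E[|z_0-x|^2\mathbf 1_{\mathcal E}]\le\gamma^2$, and $\mathbb E[|F(y)-\Phi(y)|^2\mathbf 1_{\mathcal E}]\le\delta(y)^2$ for all $y\in\Omega$.*

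*Call $x$ good if $z_k$ is within $C(\log M)^{-3}$ of the mode $\ell_p(x)$ for all $k\ge\frac12\log^2M$. Then*
$$\int_K\mathbb P(\mathcal E,\ x\text{ is not good})\,dx\le C_\theta\Big(\gamma+A\sum_{0\le j\le\log(1/h)}e^{(\theta-\kappa(p))j}\Big).$$

The dependence on the saddle ratio is unavoidable.

**Theorem 1.** *Assume (A). Suppose that a separating saddle of $p_0$, with ratio $\kappa'$, attracts an interior point of $K$. Then every estimator $\hat\ell$ satisfies*
$$\sup_{p\in\mathcal P(1/\log M)}\mathbb E_pL(\hat\ell,\ell_p)\ge c\max\{M^{-\alpha},\ H^{\beta-1+\kappa'}\}.$$

## Modified MeanShift++

The fixed-data MS++ iteration cannot approach this bound, because its window does not move while the point remains in one cell.

**Proposition 1.** *Let $p$ be continuous and positive near $K$. Let $h\to0$ and $Mh^d/\log M\to\infty$. With probability tending to one, fixed-data MS++ started anywhere in $K$ stops after one step, inside its starting cell.*

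The iteration converges, but it returns one cluster per cell. We keep the hash tables and the $3^d$ stencil, and make two changes.

First, each cell stores higher moments. Let $\{\pi_l\}$ be an orthonormal basis of the polynomials of degree at most $\lfloor\beta\rfloor$ on $[0,1)^d$. Let $\varphi$ be smooth and supported in $[-1,2]^d$, with $\sum_{k\in\mathbb Z^d}\varphi(\cdot-k)=1$. From $n$ samples, form

$$S_{k,l}=\frac1n\sum_{i:\lfloor X_i/h\rfloor=k}\pi_l(X_i/h-k),\qquad\hat p_h(x)=h^{-d}\sum_{k,l}\varphi(x/h-k)\,\pi_l(x/h-k)\,S_{k,l}.\tag{2}$$

Second, the cell size follows the speed of the flow. Let $q=\nabla\hat p_H$, computed from the first half of the sample, and put $\hat r=(H^2+|q|^2)^{1/2}$. This estimates $r=|\nabla p|+H$ up to a constant factor. Choose a smooth $\chi\ge0$ supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\chi(2^js)=1$ for $s>0$. From the second half of the sample, define

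$$\hat v(x)=\sum_{j:\ H/2\le2^{-j}\le M}\chi(2^j\hat r(x))\,\nabla\hat p_{h(2^{-j})}(x).\tag{3}$$

Let $F$ be the unit-time flow map of $\hat v$. Let $\Omega^+$ be a fixed ball that contains, with room to spare, all unit-time flow lines from $\Omega$ of densities in $\mathcal P(\eta_0)$.

**Lemma 4.** *For $p\in\mathcal P(\eta_0)$, there is an event $\mathcal E$ of probability at least $1-1/M$ on which, throughout $\Omega^+$,*
$$\hat r\asymp r,\qquad\|\hat v-\nabla p\|_{C^1}\le C\sqrt{H\log M},\qquad|\nabla^k\hat v|\le C_kh_*^{1-k}\quad(k\ge1).$$

Integration along the flow gives a much smaller error than these uniform bounds suggest.

**Lemma 5.** *For every $x\in\Omega$,*
$$\mathbb E\big[|F(x)-\Phi(x)|^2\mathbf 1_{\mathcal E}\big]\le C\,(Mr(x))^{-2\alpha}.$$

## Proposed Algorithm

Following each sample through every cell would take superlinear time. The quick mean shift step of UEQMS computes each shift once and shares it among points. We share the unit-time map in the same spirit, by tabulating and interpolating it as in the phase flow method (Ying and Candès 2006). Put
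$$s=h_*^{(d+2)/(d+1)},\qquad m=\lceil(d+1)(2\beta+d)\rceil.$$

**Algorithm 1: Graded Quick Mean Shift**

**Require:** the sample, $\beta$, and the ball $\Omega$.
**Ensure:** a labeling $\hat\ell$ of $\Omega$.

**Step 1:** Build the tables (2) needed in (3).

**Step 2:** At each node of a grid of spacing $s$ covering $\Omega$, approximate $F$ by the Taylor method of order $m$ with $\lceil1/s\rceil$ steps. Extend the values by local tensor interpolation of degree $m$. Call the resulting map $\Psi$.

**Step 3:** Define the *end point* of $x$ as its image under $\lceil\log^2M\rceil$ iterations of $\Psi$, provided the iterates stay in $\Omega$. Call it *settled* if the last step has length at most $(\log M)^{-2}$.

**Step 4:** Among the settled end points of the nodes, greedily choose a maximal $(1/\log M)$-separated set of *centers*.

**Step 5:** Label $x$ by the center nearest to its end point, if one lies within $1/\log M$. Otherwise label $x$ as noise.

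We count arithmetic operations, hash-table accesses, and evaluations of $\varphi$, $\chi$ and their derivatives at unit cost.

**Theorem 2.** *Assume (A). For fixed $d$, $\beta$ and $\Omega$, GQMS uses $O(M\log^2M)$ operations in preprocessing and $O(\log^2M)$ per labeled point. For all $p\in\mathcal P(\eta_0)$,*
$$\mathbb E_pL(\hat\ell,\ell_p)\le C\,\varepsilon_M(\kappa(p)).$$

By (1), $\varepsilon_M(\kappa(p))\asymp\varepsilon_M(\kappa)$ on $\mathcal P(1/\log M)$. Theorems 1 and 2 therefore give the main result.

**Corollary 1.** *Assume (A), and suppose that $\kappa$ is attained at a separating saddle that attracts an interior point of $K$. If $\kappa\ne\alpha$, then*
$$\inf_{\hat\ell}\ \sup_{p\in\mathcal P(1/\log M)}\mathbb E_pL(\hat\ell,\ell_p)\asymp M^{-\min\left\{\frac{\beta-1}{2\beta+d-1},\ \frac{\beta-1+\kappa}{2\beta+d}\right\}}.$$
*If $\kappa=\alpha$, the left side lies between $cM^{-\alpha}$ and $CM^{-\alpha}\log M$.*

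## Performance on High-Dimensional Data

UEQMS is motivated by data in which most features are noise. We model this by $X=UY+W\in\mathbb R^D$. Here $U$ is an unknown $D\times d$ matrix with orthonormal columns, $Y\sim p$, and $W\sim N(0,I-UU^T)$ is independent of $Y$. The gradient flow of the log-density decouples, so the modal label of $X$ is $\ell_p(Y)$.

**Theorem 3.** *Assume (A), and let $p\in\mathcal P(1/\log M)$. Let $\hat U$ be a $D\times d$ matrix with orthonormal columns, fixed independently of the sample, with*
$$\gamma=\|(I-UU^T)\hat U\|\le(\log M)^{-4}.$$
*Run GQMS on the points $\hat U^TX_i$. For a new sample $X$, after matching labels,*
$$\mathbb P\big(Y\in K,\ \hat\ell(\hat U^TX)\ne\ell_p(Y)\big)\le C(\varepsilon_M(\kappa)+\gamma),$$
*with $C$ independent of $D$.*

For example, suppose that $Y$ is sub-Gaussian with covariance at least $2I$. Principal component analysis on $M\ge D$ further samples gives $\gamma=O(\sqrt{(D+\log M)/M})$ with probability at least $1-1/M$, by covariance concentration and the Davis–Kahan theorem (Vershynin 2018, Chapter 4). In this model, up to order $M^{1-2\alpha}$ noise features leave the rate unchanged.

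## Conclusion

Under Assumption (A), modal clustering has its own local minimax rate. It is faster than the rate for modes, and it changes form when the saddle ratio crosses $\alpha$. A grid algorithm in the style of MS++ attains it in nearly linear time.

Several restrictions remain. We exclude the codimension-two set described after (A), assume that $\beta\ge3$ is known, and leave a logarithmic gap at $\kappa=\alpha$. The constants grow at least exponentially with $d$. We analyze neither UMAP nor the variant of MS++ that moves the data, and we report no experiments.

## Supplementary Material: Proofs

Since $\frac d{dt}\nabla p(\Phi_tx)=\nabla^2p\,\nabla p$ and the Hessian is bounded,
$$|\nabla p(\Phi_tx)|\asymp|\nabla p(x)|\quad\text{for bounded }|t|.\tag{4}$$
Since $p$ is bounded in $C^3$, the derivative $D\Phi$ is Lipschitz.

### Proof of Lemma 1

We use the standard invariant-cone argument. The difference $w=(w_a,w_b)$ of two orbits $x(t),\tilde x(t)$ in $Q$ satisfies
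$$\dot w=\big(\mathrm{diag}(-\Lambda,\mu)+E(t)\big)w,\qquad\|E(t)\|\le C\max(|x(t)|,|\tilde x(t)|).$$
Hence
$$\tfrac d{dt}|w_a|\le-\nu|w_a|+\|E\||w|,\qquad\tfrac d{dt}|w_b|\ge\mu|w_b|-\|E\||w|.$$
For small $\rho$, the cones $\mathcal C_1=\{|w_b|\ge|w_a|\}$ and $\mathcal C_{1/2}=\{|w_b|\ge|w_a|/2\}$ are therefore forward invariant. In either cone, $|w_b|$ grows at exponential rate at least $\mu-3\|E\|$. Where $|w_b|\le|w_a|$, the norm $|w_a|$ decays at rate at least $\nu-2\|E\|$.

*Part 1.* Take $\tilde x=0$. On the face $|a|=\rho$, the norm $|a|$ decreases, so exits occur only through $|b|=\rho$. An orbit decays exponentially until it enters $\mathcal C_1$, and then grows exponentially until it exits. Each phase contributes $O(\rho)$ to the integral. It follows that $\int\|E\|\,dt\le C\rho$ for any two orbits, as long as both remain in $Q$.

*Part 2.* Fix $a$. The sets of $b$ whose orbits exit through the top and through the bottom are relatively open, disjoint and nonempty. So some point $y(a)$ never exits.

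The difference $w=\Phi_tx-\Phi_ty(a)$ starts in $\mathcal C_1$. Thus $2\rho\ge|w_b(t)|\ge ce^{\mu t}|b-g(a)|$ for $t\le T(x)$. This gives uniqueness and the first inequality.

The orbit $(y_a,y_b)=\Phi_ty(a)$ satisfies $|y_b|\le|y_a|/2$, since otherwise it would exit. Therefore
$$|y_a+w_a|+|y_b+w_b|\ge|y_a|-|y_b|\ge|y_a|/2,$$
which gives the second inequality.

*Part 3.* Let $w=\Phi_ty(a+ue_1)-\Phi_ty(a)$ with $u\ne0$. It is bounded, so it never enters $\mathcal C_1$, and hence $|w(t)|\le Ce^{-\nu t}|u|$. Its first coordinate satisfies $|\frac d{dt}(e^{\nu t}w_1)|\le C\|E\||u|$. Thus
$$|e^{\nu t}w_1(t)-u|\le C\rho|u|\le|u|/2.$$
On every line parallel to $e_1$, the set $\{a:|\Phi_ty(a)|\le v\}$ therefore has length at most $4ve^{\nu t}$. Integrating this distribution bound proves the claim. ∎

### Proof of Lemma 2

Part 1 follows from uniform negative definiteness of the Hessian on a trap, together with the fact that the mode moves by $O(\eta_0)$.

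For part 3, let $\rho'\to0$ and $p\to p_0$ in $C^2(\Omega)$. The exit times tend to infinity. Every limit of exit points therefore has its entire backward $p_0$-orbit in $Q$, so it is the exit point of a branch. By (A), a neighborhood of that point enters a half-trap in bounded time. This remains true for $p$ near $p_0$.

For part 2, each $p_0$-orbit from $K$ lies, at some integer time, in the interior of a half-trap or at distance less than $\rho'/2$ from a saddle. These are open conditions, so finitely many of them cover a neighborhood of $K$. With part 3, this also shows that finitely many critical points occur. Continuous dependence extends the conclusion to $p$ near $p_0$.

Finally, $p$ increases along its orbits. They therefore remain in a slight enlargement of $\{p_0\ge\min_Kp_0\}$, which is a compact subset of the interior of $\Omega$. ∎

### Proof of Lemma 3

Work on $\mathcal E$. If $z_k$ enters the trap of $\ell_p(x)$ by time $O(\log M)$, then contraction makes $x$ good.

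Suppose first that the orbit of $x$ is in a half-trap by time $t_0$. Then $x$ is good unless $|z_0-x|>c$. This has probability at most $\min(1,C\gamma^2)\le C\gamma$.

Otherwise $\Phi_{k_0}x=(a,b)$ is within $\rho'$ of a saddle, for some integer $k_0\le t_0$. There are finitely many choices of $k_0$ and of the saddle, and $\Phi_{k_0}$ has Jacobian bounded above and below. It thus suffices to integrate over $(a,b)$.

The set $|b-g(a)|<1/M$ has volume $O(\gamma)$, so discard it. By Lemma 1, the exit time is then $T=O(\log M)$. Put
$$N=k_0+\lceil T\rceil+t_0,\qquad y_k=\Phi_kx,\qquad w_k=|z_k-y_k|,\qquad\xi_k=|F(y_k)-\Phi(y_k)|+1/M.$$
The point $y_N$ lies in a half-trap.

We have $\|D\Phi(y)\|\le\exp\int_0^1\lambda_{\max}(\nabla^2p(\Phi_ty))\,dt$, and only $O(1)$ steps are spent outside $Q$. By Lemma 1(1), $\|D\Phi(y_k)\|\le e^{\mu+u_k}$ with $u_k\ge0$ and $\sum_{k<N}u_k\le C$. While $w_k\le c$, it follows that
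$$w_{k+1}\le\big(e^{\mu+u_k}+Cw_k+(\log M)^{-3}\big)w_k+\xi_k.$$

Define
$$Z=e^{\mu N}w_0+\sum_{k<N}e^{\mu(N-k)}\xi_k.$$
Since $N=O(\log M)$, the recursion gives $w_k\le C_1Ze^{-\mu(N-k)}$ as long as $\sum_{i<k}w_i\le c$. If $Z$ is below a small constant $c_0$, this geometric bound preserves the condition on the sum. By induction, $w_N\le C_1c_0$, so $z_N$ is in the correct trap. Hence $x$ is good whenever $Z\le c_0$.

In $Q$, $|\nabla p|$ is comparable to the distance from the saddle. By (4), the values of $\delta$ at steps outside $Q$ are comparable to those at the first or last step inside. Minkowski's inequality and Lemma 1(2) now give
$$\|Z\mathbf 1_{\mathcal E}\|_{L^2}\le Ce^{\mu T}S(a)\le\frac{CS(a)}{|b-g(a)|},$$
where
$$S(a)=\sum_{k\ge0}e^{-\mu k}\big(\gamma+A(|\Phi_ky(a)|+h)^{-\theta}\big).$$
By Chebyshev's inequality, the failure probability is at most $\min\{1,\ CS(a)^2/|b-g(a)|^2\}$. Its integral over $b$ is at most $CS(a)$.

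Finally, Lemma 1(3) gives
$$\int S(a)\,da\le C\gamma+C_\theta A\sum_{k\ge0}e^{-\mu k}\min\{e^{\theta\nu k},h^{-\theta}\}.$$
Group the terms by $j=\lfloor\nu k\rfloor$. Those with $j>\log(1/h)$ form a geometric tail. Since $\mu/\nu\ge\kappa(p)$, the stated bound follows. ∎

### Proof of Theorem 1

We use two standard facts (Tsybakov 2009, Theorems 2.2 and 2.5 and Lemma 2.9).

- Suppose that hypotheses $P_0,\dots,P_N$ are pairwise at distance at least $2\tau$. Suppose also that either $N=1$ and $\mathrm{KL}(P_1\|P_0)\le1$, or $N\ge2$ and every $\mathrm{KL}(P_i\|P_0)\le\frac1{10}\log N$. Then the minimax risk is at least $c\tau$.
- For $J\ge8$, there are at least $2^{J/8}+1$ words in $\{0,1\}^J$, including zero, at pairwise Hamming distance at least $J/8$.

*Setup.* Let $\sigma$ be the saddle, and let $m_\pm$ be the modes at the ends of its branches. By the stable manifold theorem, there are smooth coordinates $(a,b)$ near $\sigma$, agreeing to first order with those of Lemma 1, in which $\{a=0\}$ and $\{b=0\}$ are invariant. Points near $\sigma$ flow to $m_+$ if $b>0$ and to $m_-$ if $b<0$.

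Since $d\ge2$, some interior point of $K$ other than $\sigma$ flows to $\sigma$. Flowing a small neighborhood of it forward gives an open set $V$ near $\sigma$ that meets $\{b=0\}$ and satisfies $\sup_Vp_0<p_0(\sigma)$.

Our hypotheses have the form $p=(p_0+f)/(1+\int f)$, with $f$ small and supported near $\sigma$ above the level $\sup_Vp_0$. The normalization only rescales time, so we study the flow of $p_0+f$. The flow from $K$ to $V$ is unchanged, so volumes in $V$ are comparable to volumes in $K$. The $\chi^2$ bound gives
$$\mathrm{KL}(p^{\otimes M}\|p_0^{\otimes M})\le CM\int f^2.$$

Two fixed subsets of $V$ of positive volume have labels $m_+$ and $m_-$ under all our hypotheses. A permutation that moves either label therefore costs a constant. So it suffices to find points of $V$ whose labels switch between $m_+$ and $m_-$.

*The bound $M^{-\alpha}$.* Shrink $V$ if necessary. Around a flow line through $V\cap\{b=0\}$, take smooth flow-box coordinates $(\lambda,u,\zeta)\in\mathbb R\times\mathbb R^{d-2}\times\mathbb R$. Here $\lambda=p_0$, the coordinates $u,\zeta$ are constant along flow lines, and $\zeta$ has the sign of $b$. With $h=h_*$ and $\omega\in\{0,1\}^J$, put
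$$f_\omega=c_1h^\beta\,\chi_0(\lambda)\,\psi(\zeta/h)\sum_j\omega_j\,\varphi_0(u/h-j).$$
The ingredients are smooth and chosen as follows:

- $\chi_0\ge0$ is nonzero and supported strictly between $\sup_Vp_0$ and $p_0(\sigma)$.
- $\psi$ has compact support and $\psi(v)=v$ on $[-1,1]$.
- $\varphi_0$ is supported in $(-\frac12,\frac12)^{d-2}$ and equals one on $[-\frac14,\frac14]^{d-2}$.
- $j$ runs over $J\asymp h^{-(d-2)}$ lattice points with $hj$ near zero. For $d=2$, take $J=1$ and $\varphi_0=1$.

Then $\|f_\omega\|_{C^\beta}\le Cc_1$ and $\|f_\omega\|_{C^2}\le Ch$. For small $c_1$, the hypotheses lie in $\mathcal P(1/\log M)$. Also $M\int f_\omega^2\le Cc_1^2Mh^{2\beta+d-1}J=Cc_1^2J$.

Start in $V$ with $\|u/h-j\|_\infty\le1/8$ and $|\zeta|\le h/2$. While crossing the support, $u$ and $\zeta$ change by $O(h^{\beta-1})=o(h)$. Near this orbit, therefore, $f_\omega=c_1h^{\beta-1}\omega_j\chi_0(\lambda)\zeta$, and
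$$\dot\zeta=c_1h^{\beta-1}\omega_j\big(\chi_0(\lambda)|\nabla\zeta|^2+O(h)\big).$$
If $\omega_j=0$, then $\zeta$ is unchanged. If $\omega_j=1$, it increases by at least $c_2h^{\beta-1}$. The orbit never returns to the support, because $p_0$ keeps increasing.

Thus $\omega_j$ decides the label of all these starting points with $-c_2h^{\beta-1}<\zeta<0$. They have volume at least $ch^{d-2}h^{\beta-1}$. Words at Hamming distance at least $J/8$ give clusterings at distance at least $ch^{\beta-1}=cM^{-\alpha}$. The two facts above yield the bound for small $c_1$, using two hypotheses when $d=2$.

*The bound $H^{\beta-1+\kappa'}$.* Let $G\ge0$ be smooth with compact support and equal to one on the unit ball. Compare $p_0$ with the hypothesis given by
$$f(x)=c_1H^{\beta-1}\,b(x)\,G((x-\sigma)/H).$$
It lies in $\mathcal P(1/\log M)$, and $M\int f^2\le Cc_1^2$. Writing $|x|$ for the distance to $\sigma$, the perturbed flow satisfies
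$$\dot b=\big(\mu+O(|x|+H)\big)b+c_1H^{\beta-1}G\,|\nabla b|^2,\qquad\tfrac d{dt}|a|\le-\big(\nu-C|x|\big)|a|+CH^{\beta-1}.$$

Start in $V$ with $-c_3H^{\beta-1+\kappa'}<b<0$. Put $t_1=\nu^{-1}\log(C_0/H)$, and suppose that $b\le0$ throughout $[0,t_1+1]$.

As long as $|b|\le H^{\beta-1}$, the second inequality shows that $|a|$ decays exponentially down to $O(H^{\beta-1})$. Hence $\int|x|\,dt\le C$ on this time range. Since $\kappa'=\mu/\nu$, we then get
$$|a(t)|\le Ce^{-\nu t}+CH^{\beta-1},\qquad|b(t)|\le Ce^{\mu t}|b(0)|\le CC_0^{\kappa'}c_3H^{\beta-1}.$$
Choose $C_0$ large and then $c_3$ small. The condition $|b|\le H^{\beta-1}$ is then preserved, and $G=1$ during $[t_1,t_1+1]$. On that interval $\dot b\ge\frac14c_1H^{\beta-1}$, which makes $b$ positive. This is a contradiction.

So $b$ becomes positive. It then grows exponentially, and the orbit leaves the support for good and flows to $m_+$. Under $p_0$, the same point flows to $m_-$. These starting points have volume at least $cH^{\beta-1+\kappa'}$, and the two-hypothesis bound finishes the proof. ∎

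### Proof of Proposition 1

On each block of $3^d$ cells meeting $K$, the density is constant up to a factor $1+o(1)$, uniformly over blocks. The population mean of the block is thus within $o(h)$ of its center. By Bernstein's inequality and a union bound, all the sample means differ from the population means by $O(h\sqrt{\log M/(Mh^d)})=o(h)$. Each cell is therefore mapped to a single point of its own interior. ∎

### Proof of Lemma 4

The estimator (2) is an average of kernels $K_h(x,X_i)$ with
$$|\nabla_x^kK_h(x,y)|\le C_kh^{-d-k}\,\mathbf 1\{|x-y|\le Ch\}.\tag{5}$$
The kernel reproduces polynomials of degree at most $\lfloor\beta\rfloor$. Hence the $k$-th derivative of $\mathbb E\hat p_h$ at $x$ differs by $O(h^{\beta-k})$ from that of the Taylor polynomial of $p$ at $x$.

Consider the tables with $ch_*\le h\le2H$. By Bernstein's inequality and a union bound, with probability at least $1-1/M$, all their entries near $\Omega^+$ are within $C\sqrt{h^d\log M/M}$ of their means. Call this event $\mathcal E$. On it,
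$$|\nabla^k(\hat p_h-\mathbb E\hat p_h)|\le C_kh^{-k}\sqrt{\frac{\log M}{Mh^d}}\le C_kh^{\beta-k-1/2}\sqrt{\log M}.$$
Since $\beta\ge3$, we obtain
$$|\nabla(\hat p_h-p)|\le CH^{3/2}\sqrt{\log M},\qquad|\nabla^2(\hat p_h-p)|\le C\sqrt{H\log M},$$
and $|\nabla^k\hat p_h|\le C_kh^{2-k}$ for $k\ge2$.

The first bound, applied to $q$, gives $\hat r\asymp r$. So only tables in the stated range are active in (3), and their weights $\chi_j=\chi(2^j\hat r)$ sum to one. Since $\hat r\ge H$ and $|\nabla^kq|\le C_kH^{1-k}$ for $k\ge1$, the chain rule gives $|\nabla^k\chi_j|\le C_kH^{-k}$.

The two remaining claims follow by applying the product rule to
$$\hat v-\nabla p=\sum_j\chi_j\,\big(\nabla\hat p_{h(2^{-j})}-\nabla p\big),\qquad\hat v=q+\sum_j\chi_j\,\big(\nabla\hat p_{h(2^{-j})}-q\big).$$
In the second sum, each difference is $O(H)$. ∎

### Proof of Lemma 5

Condition on a first half-sample for which $\hat r\asymp r$. Write $r=r(x)$ and $h=h(r)$, so that $h\le H\le r$. Define
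$$I(t)=\int_0^t(\hat v-\nabla p)(\Phi_ux)\,du,\qquad0\le t\le1.$$
On $\mathcal E$, the field $\hat v$ has a bounded Lipschitz constant. Gronwall's inequality gives
$$|F(x)-\Phi(x)|\le|I(1)|+C\int_0^1|I(t)|\,dt.$$
It suffices to show that $\mathbb E|I(t)|^2\le Ch^{2\beta-2}$.

By (4), every table active along this path has cell size comparable to $h$. Thus $|\mathbb EI(t)|\le Ch^{\beta-1}$.

By (5), the random part of $I(t)$ is an average of independent terms bounded by $Ch^{-d-1}\Theta(X_i)$. Here $\Theta(y)$ is the time that the path spends within $Ch$ of $y$. Fubini's theorem gives $\mathbb E\Theta(X_i)\le Ch^d$.

We claim that $\Theta\le Ch/r$. If $|\nabla p(x)|\le H$, then $h\asymp r$ and the claim is trivial. Otherwise $p$ increases along the path at rate at least $cr^2$. On a ball of radius $Ch$ that meets the path, $|\nabla p|\le Cr$, so $p$ varies by at most $Crh$. The time spent in that ball is therefore at most $Ch/r$.

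Consequently,
$$\mathbb E|I(t)-\mathbb EI(t)|^2\le\frac CM\,h^{-2d-2}\cdot h^d\cdot\frac hr=\frac C{Mrh^{d+1}}=Ch^{2\beta-2}.\qquad∎$$

### Proof of Theorem 2

*Cost.* Step 1 builds $O(\log M)$ tables in $O(M\log M)$ operations. Evaluating $\hat v$ and a fixed number of its derivatives reads $O(1)$ entries. Step 2 therefore costs $O(s^{-d-1})=O(h_*^{-d-2})=O(M)$. Each evaluation of $\Psi$ costs $O(1)$, and there are $O(M)$ nodes. Nearby centers are found by hashing on a grid of side $1/\log M$. This gives the stated costs.

*Numerical error.* Work on $\mathcal E$. By Lemma 4, the rescaled field $y\mapsto\hat v(h_*y)/h_*$ has bounded derivatives of every positive order. Hence $|D^kF|\le C_kh_*^{1-k}$. The $(m+1)$-st time derivative of an orbit is $O(h_*^{-m})$. The Taylor and interpolation errors are thus
$$O((s/h_*)^m)=O(h_*^{2\beta+d})=O(h_*/M).$$
So $|\Psi-F|\le1/M$ on $\Omega$.

*Statistical error.* Lemma 4 and Gronwall's inequality give $\|F-\Phi\|_{C^1(\Omega)}\le C\sqrt{H\log M}$. By Lemma 5, we may apply Lemma 3 to $z_k=\Psi^k(x)$ with
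$$\gamma=1/M,\qquad A=CM^{-\alpha},\qquad\theta=\alpha,\qquad h=H.$$
The expected volume of the points that are not good is at most $C\varepsilon_M(\kappa(p))$. The complement of $\mathcal E$ contributes $O(1/M)$.

*Labels.* By contraction, every settled end point in a half-trap is within $C(\log M)^{-2}$ of its mode. A node near the mode produces such an end point. Each half-trap therefore contains exactly one center, and every good point receives the center of its own mode. ∎

### Proof of Theorem 3

Write the polar decomposition $\hat U^TU=OB$, with $O$ orthogonal and $\|B-I\|\le\gamma^2$. Then
$$Y'=O^T\hat U^TX=BY+W',$$
where $W'$ is a centered Gaussian vector, independent of $Y$, with covariance at most $\gamma^2I$. The density $p'$ of $Y'$ has bounded $C^\beta$ norm. Since $\nabla^2p$ is Lipschitz, $\|p'-p\|_{C^2(\Omega^+)}\le C\gamma$.

By Lemma 2, Assumption (A) holds with the same saddles on a compact neighborhood $K'$ of $K$. Our estimates do not depend on the orientation of the grids. We may therefore apply Theorem 2 to $p'$ and $K'$, with a larger $R$. Since $p'$ is bounded, the probability that $Y'\in K'$ and GQMS disagrees with $\ell_{p'}(Y')$ is at most $C\varepsilon_M(\kappa)$. Also $\mathbb P(Y\in K,\ Y'\notin K')\le C\gamma^2$ by Chebyshev's inequality.

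It remains to compare $\ell_{p'}(Y')$ with $\ell_p(Y)$, identifying modes that share a trap. Apply Lemma 3 with $F$ the unit-time map of $\nabla p'$, with $z_k=F^k(Bx+W')$, with $A=0$, and with $C\gamma+1/M$ in place of $\gamma$. It gives
$$\mathbb P\big(Y\in K,\ \ell_{p'}(Y')\ne\ell_p(Y)\big)\le C(\gamma+1/M).$$
Adding the three bounds proves the theorem. ∎
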